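# Expert with Extrapolated Clustering: Learning Linear Experts from Short User Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert with Clustering (EWC) compresses the choices of $N'$ training users, each observed for $T'$ rounds, into $K$ linear decision boundaries. It then runs Hedge on these boundaries for each new user, so any error in selecting them is paid in every online round. We ask how small this error can be when training users are plentiful but their histories are short. We fix the number $d\ge2$ of travel metrics and let each user be an arbitrary distribution generating i.i.d. rounds. For $2\le K\le (T')^{4/3}$ and $N'\ge K^2e^{4T'}$, we prove that the minimax excess loss per round is
$$K^{\frac14-\frac1{2d}}\big/\,T'$$
up to a factor $(T')^{o(1)}$. The upper bound needs no restriction on $K$, and the lower bound needs none on $N'$. With two metrics, as in the original EWC application, the number of experts disappears from the rate. With three or more, a polynomial dependence on it is unavoidable. By contrast, exactly minimizing EWC's Loss-guided Distance can lose $\Omega(1/\sqrt{T'})$, even with two experts and unlimited users. The results are information-theoretic, and our method is not computationally efficient.

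## 1 Introduction

A mobility platform may record a few choices from very many drivers and then serve each new driver for a long time. The EWC framework of Zhou et al. (2024a) suits this situation. It clusters the training users offline, treats the $K$ centroids as experts, and lets Hedge find the right expert for each new user. Its regret has a sublinear term from Hedge and a linear term that measures the quality of the centroids.

To improve the centroids, Zhou et al. assign each training user to the centroid that makes the fewest mistakes on that user's $T'$ rounds. They call this count the Loss-guided Distance. The same rounds both pick the centroid and score it, so the score is optimistic. It also rewards experts merely for disagreeing with each other. Recruiting more users does not remove this bias.

We therefore ask: *how good can $K$ linear experts be if no training user is observed for more than $T'$ rounds?* We answer this up to subpolynomial factors for $2\le K\le (T')^{4/3}$. The upper bound comes from estimating what the Loss-guided Distance would have been on a much longer history. The lower bound comes from two populations that need different experts but produce identically distributed histories.

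### 1.1 Related Works

**Clustering by loss.** Loss-based assignment appears in clustered federated learning (Ghosh et al., 2020; Mansour et al., 2020) and in EWC and its extension (Zhou et al., 2024a,b). The regret bound of Zhou et al. (2024a) does not quantify the effect of $T'$.

**Metalearning.** Choosing $K$ experts is an instance of Baxter's (2000) model. For the agnostic case, Aliakbarpour et al. (2024) minimize the average best empirical error and use order $\varepsilon^{-2}$ samples per task for accuracy $\varepsilon$. This corresponds to the rate $1/\sqrt{T'}$, the best earlier rate we know for our problem. Alon et al. (2024) study the limit of infinitely many tasks in the realizable case and leave the agnostic case open.

**Polynomial approximation.** Debiasing by polynomial approximation, with lower bounds by moment matching, goes back to Lepski et al. (1999) and Cai and Low (2011). Tian et al. (2017) learn a population of coins to accuracy $O(1/T')$ from $T'$ tosses each. For fixed $K$, the rate $1/T'$ follows from this approach by approximating the minimum of $K$ means. That route gives nothing when $K\gg (T')^2$, because approximating OR requires degree $\Omega(\sqrt K)$ (Nisan and Szegedy, 1994). Our contribution is the dependence on $K$ and $d$.

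**Borrowed techniques.** The square-root saving in Lemma 3.1 is in the spirit of Newman and Rivlin (1976). Our lower bound adapts the two-layer dual construction of Bun et al. (2018) and uses the classical plane-wave decomposition (John, 1955). The term $1/(2d)$ has the same geometric source as in halfspace discrepancy (Matoušek, 1999).

### 1.2 Contributions

Let $\alpha=\frac14-\frac1{2d}$, with $d\ge2$ fixed.

1. We give a selection rule with excess loss at most $\min\{K,(T')^2\}^\alpha (T')^{-1+o(1)}$ for every $K$, provided $N'\ge K^2e^{4T'}$.
2. For $2\le K\le (T')^{4/3}$ and large $T'$, we show that every rule has worst-case excess loss $\Omega(K^\alpha/(T'\log^4T'))$, whatever $N'$ is.
3. For $K=2$, we show that exact minimization of the Loss-guided Distance can have excess loss at least $1/(9\sqrt{T'})$ as $N'\to\infty$.

## 2 Problem Formulation

A context is $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$, where $x_0$ is the relative travel time and $x'$ holds the other metrics. A round is $z=(x,y)$, with choice $y\in\{\pm1\}$. An expert is $\mathbf c=(\theta,o)$, with bias and slope $\theta=(b,s)\in\mathbb R^d$ and orientation $o\in\{\pm1\}$. It predicts $f_{\mathbf c}(x)=1$ if $o(x_0-b-\langle s,x'\rangle)>0$, and $-1$ otherwise. Its loss is $l_{\mathbf c}(z)=\mathbb 1[f_{\mathbf c}(x)\ne y]$.

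A *user* is an arbitrary distribution $q$ over rounds. Her rounds are i.i.d. and unaffected by recommendations, and we write $\mu_q(\mathbf c)=\mathbb E_q\,l_{\mathbf c}$. A *population* is a distribution $P$ over users. For a list $\mathcal C$ of $K$ experts, define
$$F_{\mathcal C}(q)=\min_{\mathbf c\in\mathcal C}\mu_q(\mathbf c),\qquad \Phi_P(\mathcal C)=\mathbb E_{q\sim P}F_{\mathcal C}(q),\qquad \mathcal E_P(\mathcal C)=\Phi_P(\mathcal C)-\inf_{\mathcal C'}\Phi_P(\mathcal C').$$
A selection rule sees $T'$ rounds from each of $N'$ independent users and outputs $\hat{\mathcal C}$.

Suppose Hedge is then run on $\hat{\mathcal C}$ for $T$ rounds with each of $N$ new users. Let $R_{EWC}$ be the regret against each user's best linear boundary, and put $l_K^*=\inf_{\mathcal C}\Phi_P(\mathcal C)-\mathbb E_P\inf_{\mathbf c}\mu_q(\mathbf c)$. Then
$$0\le \mathbb E R_{EWC}-NT\big(l_K^*+\mathbb E\,\mathcal E_P(\hat{\mathcal C})\big)\le 2N\sqrt{T\log K}.\tag{1}$$
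The right inequality is the Hedge bound (Freund and Schapire, 1997). The left holds because, given $q$, Hedge's weights are independent of the current round. Thus the *excess loss* $\mathcal E_P$ is exactly the avoidable part of the linear regret term.

From now on $n=T'$, which we take sufficiently large in terms of $d$. The constants $c,C>0$ depend only on $d$ and may change between lines.

## 3 Extrapolated Clustering

### 3.1 General Framework

Let $\mathbf z_i=(z_{i,1},\dots,z_{i,n})$ be the history of training user $i$. The loss-guided objective is
$$\frac1{N'}\sum_{i=1}^{N'}\min_{\mathbf c\in\mathcal C}\frac1n\sum_{t=1}^n l_{\mathbf c}(z_{i,t}).\tag{2}$$
We replace each summand by a different function $\hat F_{\mathcal C}(\mathbf z_i)$ of the same $n\times K$ loss matrix.

> **Algorithm 1: Expert with Extrapolated Clustering**
> 1. Choose $\hat{\mathcal C}$ minimizing $\sum_i\hat F_{\mathcal C}(\mathbf z_i)$, with $\hat F_{\mathcal C}$ defined in Section 3.3.
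> 2. Run Hedge on $\hat{\mathcal C}$ for each new user.

Here is the idea, ignoring logarithms. From $n$ rounds we can estimate any Fourier coefficient of a history of length $n^2/L$ with bias $e^{-L}$. A minimum of $K$ counts can be approximated using $e^{\sqrt K}$ Fourier coefficients. So we can simulate $n^2/\sqrt K$ rounds, whose sampling error is $K^{1/4}/n$. Among $K$ linear boundaries, neighbors typically disagree with probability at most about $K^{-1/d}$, which gains a further factor $K^{-1/(2d)}$. To obtain both gains, we arrange the experts in a tree and simulate a different history length on each level.

### 3.2 Simulating a Longer History

The sum of $u(z)$ over a Poisson$(m)$ number of rounds has characteristic function $\exp(m\,\mathbb E_q(e^{iu}-1))$ at frequency $1$.

**Lemma 3.1 (Extrapolation).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $n$ be large, $n\le m\le n^2$, and $\log n\le L\le c_1n^2/(m\log^2n)$. For every real function $u$ of a round taking finitely many values, there is a complex function $t$ of $u(z_1),\dots,u(z_n)$ such that, for all $q$,*
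$$\big|\mathbb E_q t-\exp\big(m\,\mathbb E_q(e^{iu}-1)\big)\big|\le e^{-L}.$$

*Proof.* Let $\mathcal V$ consist of $\pm i$ and the points $-4^j/(8m)\pm i2^j$ for $0\le j\le\lceil\log_2 4m\rceil$. Then $R=|\mathcal V|=O(\log n)$.

Write $m(e^{iu}-1)=-a+ib$, so that $b^2/(2m)\le a\le 2m$. This point lies in the convex hull of $\mathcal V$. Indeed, at height $b$ the hull contains a point with real part at most $-2m$, by the last pair of vertices. It also contains a point with real part at least $-a$. For $|b|\le1$ use $\pm i$, and for $2^j\le|b|\le2^{j+1}$ use vertices $j$ and $j+1$.

Choose convex weights with $m(e^{iu}-1)=\sum_v\lambda_v(u)v$, and put $p_v=\mathbb E_q\lambda_v(u)\in[0,1]$. The target is $\prod_ve^{p_vv}$, and each factor has modulus at most $1$.

Let $k=\lfloor n/R\rfloor$ and $\kappa=k/(16m)$. Every $v\ne\pm i$ satisfies $|v|^2\le16m\,a_v$, where $a_v=-\operatorname{Re}v$. On the ellipse $p=\frac12(1-\cos(\vartheta+i\kappa))$, $\vartheta\in\mathbb R$,
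$$\operatorname{Re}(pv)\le\tfrac12\Big(\sqrt{a_v^2+|v|^2\sinh^2\kappa}-a_v\Big)\le\frac{|v|^2\sinh^2\kappa}{4a_v}\le8m\kappa^2.$$
By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), an entire function bounded by $H$ on this ellipse is within $2He^{-k\kappa}/(e^\kappa-1)$ of a degree-$k$ polynomial on $[0,1]$. For $p\mapsto e^{pv}$ this error is at most $\delta=32m\,e^{-k^2/(32m)}$. For $v=\pm i$, the Taylor remainder $1/(k+1)!$ is also at most $\delta$.

A degree-$k$ polynomial in $p_v$ has an unbiased estimator from $k$ rounds: replace $p_v^j$ by $\prod_{t\le j}\lambda_v(u(z_t))$. Multiply these estimators, using disjoint rounds for different $v$. The bias is at most $(1+\delta)^R-1$. For small $c_1$ we have $k^2/(32m)\ge5L$, so the bias is at most $e^{-L}$. ∎

### 3.3 The Extrapolated Loss-guided Distance

We use the packing lemma for halfspaces (Haussler, 1995; Matoušek, 1999, Lemma 5.14). There is $C_0=C_0(d)\ge1$ such that, on any finite list of rounds, at most $C_0\delta^{-d}$ experts can pairwise disagree on at least a fraction $\delta\in(0,1]$ of the list. In particular, $m$ rounds admit at most $C_0m^d$ loss vectors.

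Set $B=\lceil\exp\sqrt{\log n\log\log n}\rceil$, and let $J\ge1$ be least with $B^J\ge\min\{K,C_0n^d\}$. Then $J\le C\sqrt{\log n/\log\log n}$. Split the history into blocks $0,\dots,J$ of $n_0=\lfloor n/(J+1)\rfloor$ rounds. All choices below follow fixed rules applied to the loss matrix.

**The tree.** Let $\hat\rho(\mathbf c,\mathbf c')$ be the fraction of block $0$ on which two experts disagree. The leaves form level $J$ and are labelled by one expert of $\mathcal C$ for each distinct loss vector on block $0$.

For $j=J-1,\dots,1$, take a maximal $\rho_j$-separated subset of $\mathcal C$, where $\rho_j=(C_0/B^j)^{1/d}$. It has at most $B^j$ members. Assign each node of level $j+1$ to a member within $\rho_j$ of its label. Cut each group into as few bundles of size at most $B$ as possible, and give each bundle a parent labelled by that member.

The level sizes satisfy $k_j\le B^j+k_{j+1}/B$, so $k_j\le JB^j$. Join level $1$ to a root whose loss is identically zero, and put $\rho_0=1$. Every node has at most $JB$ children, and there are $M\le n^C$ non-root nodes. For each such node $v$, let $X_v(z)\in\{-1,0,1\}$ be the loss of its label minus the loss of its parent's label.

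**Virtual histories.** Put
$$\Delta=\sqrt B\log^2n,\qquad L_j=\Delta^j\log^2n,\qquad m_j=\max\Big\{n_0,\ \frac{c_1n_0^2}{L_j\log^2n}\Big\}.$$
For each level $j$, imagine an independent history from $q$. Its length is Poisson$(m_j)$ if $m_j>n_0$, and exactly $n_0$ otherwise. For $v$ on level $j=j(v)$, let $Y_v$ be the sum of $X_v$ over this history.

Let $A=4n^2+1$, and identify $\mathbb Z_A$ with the integers in $[-2n^2,2n^2]$. For $y\in\mathbb Z_A^M$, let $V(y)$ be the minimum over root-to-leaf paths of $\sum_v y_v/m_{j(v)}$, clipped to $[0,1]$.

**Lemma 3.2 (Low-degree Minimum).** *There is a function $\tilde V(y)=\sum_\xi a_\xi e^{2\pi i\langle\xi,y\rangle/A}$ on $\mathbb Z_A^M$, with values in $[0,1]$, such that $|\tilde V-V|\le2/n$. Moreover, $a_\xi=0$ unless $\xi$ has at most $\Delta^j$ nonzero coordinates on level $j$ for every $j$.*

*Proof.* Let $\eta=1/(nM)$, and let $\mathsf T_h$ be the Chebyshev polynomial of degree $h$. For $k\le JB$ and $h=\lceil\sqrt k\log(2/\eta)\rceil$, let $Q$ be the multilinear polynomial that agrees on $\{0,1\}^k$ with
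$$1-\Big(\mathsf T_h\big(1+\tfrac2k-\tfrac2k\textstyle\sum_iw_i\big)\Big/\mathsf T_h\big(1+\tfrac2k\big)\Big)^2.$$
Since $\mathsf T_h(1+2/k)\ge\frac12(1+2/\sqrt k)^h\ge1/\eta$, it is within $\eta$ of OR. Its degree is at most $2h\le\Delta$. By multilinearity, it maps $[0,1]^k$ into $[0,1]$ and is $1$-Lipschitz in each variable.

For real $t$, put $G_{v,t}=\mathbb 1[y_v/m_J\le t]$ at a leaf. At any other non-root node put
$$G_{v,t}=\sum_{a\in\mathbb Z_A}\mathbb 1[y_v=a]\;Q\big(G_{w,\,t-a/m_{j(v)}}:w\text{ a child of }v\big).$$
At the root put $G_t=Q(G_{w,t}:w\text{ on level }1)$.

With exact ORs, $G_t$ would indicate that some path has sum at most $t$. The error at a node is at most $\eta$ plus the sum of its children's errors, so the total is at most $M\eta=1/n$. Take $\tilde V=\frac1n\sum_{i=1}^n(1-G_{i/n})$. Expanding the recursion writes $\tilde V$ as a sum of functions, each depending only on a rooted subtree with at most $\Delta$ children per node. This gives the claim about $a_\xi$. ∎

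**The estimator.** Let $\xi_j$ be the level-$j$ part of $\xi$, and set $u=\frac{2\pi}A\sum_{v:j(v)=j}\xi_vX_v$. If $m_j>n_0$, let $t_{j,\xi_j}$ be the statistic of Lemma 3.1 on block $j$, with parameters $n_0,m_j,L_j$. Otherwise let $t_{j,\xi_j}=\exp(i\sum_{z\in\text{block }j}u(z))$. Define $\hat F_{\mathcal C}$ as the average, over all orderings of the $n$ rounds, of
$$\operatorname{Re}\sum_\xi a_\xi\prod_{j=1}^Jt_{j,\xi_j}.\tag{3}$$

## 4 Regret analysis

### 4.1 Upper Bound

We need the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), applied to symmetric differences of halfspaces. With probability at least $1-1/n$ over block $0$, all pairs of experts satisfy
$$q(l_{\mathbf c}\ne l_{\mathbf c'})\le2\hat\rho(\mathbf c,\mathbf c')+C\log n/n_0.\tag{4}$$

**Theorem 4.1 (Excess Loss of Algorithm 1).** *Let $d\ge2$, $K\ge1$, $n\ge C$, and $N'\ge K^2e^{4n}$. For every population $P$,*
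$$\mathbb E\,\mathcal E_P(\hat{\mathcal C})\le\varepsilon_n:=e^{C\sqrt{\log n\log\log n}}\;\frac{\min\{K,n^2\}^{\alpha}}n .$$

*Proof.* We first bound the bias of $\hat F_{\mathcal C}$ for fixed $q$ and $\mathcal C$. Averaging over orderings preserves the mean, so we analyze (3) and condition on block $0$.

*Simulation error.* Put $\tau_j(\xi_j)=\mathbb E\,t_{j,\xi_j}$ and $\sigma_j(\xi_j)=\mathbb E\exp\big(\frac{2\pi i}A\sum_{v:j(v)=j}\xi_vY_v\big)$. Then $|\tau_j-\sigma_j|\le e^{-L_j}$, so any product of $\tau_j$ over distinct levels has modulus at most $2$. The mean of (3) minus $\mathbb E\tilde V(Y)$ is the real part of
$$\sum_{j=1}^J\ \sum_{\xi_1,\dots,\xi_j}\Big(\prod_{l<j}\tau_l\Big)(\tau_j-\sigma_j)\Big[\sum_{\xi_{j+1},\dots,\xi_J}a_\xi\prod_{l>j}\sigma_l\Big].$$
The bracket is a Fourier coefficient of the function obtained by averaging $\tilde V$ over the virtual counts on levels $j+1,\dots,J$. That function has values in $[0,1]$, so the bracket has modulus at most $1$.

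By Lemma 3.2, the bracket vanishes unless $(\xi_1,\dots,\xi_j)$ has at most $2\Delta^j$ nonzero coordinates. There are at most $(MA)^{2\Delta^j}\le e^{C\Delta^j\log n}$ such vectors. The whole expression therefore has modulus at most
$$\sum_j2e^{C\Delta^j\log n-L_j}\le1/n.$$
By Chebyshev's inequality, with probability at least $1-J/n^2$ no virtual history is longer than $2n^2$, and then reduction modulo $A$ changes no count. Hence, for every outcome of block $0$, the mean of (3) is within $4/n$ of the expected clipped minimum of the true path sums $\sum_vY_v/m_{j(v)}$.

*Sampling error.* Suppose (4) holds; its failure contributes $O(1/n)$. Along a path, the means $\mathbb E_qX_v$ telescope to $\mu_q$ of the leaf's label. Every expert has $\hat\rho$-distance zero from some leaf, so the best leaf is within $C\log n/n_0$ of $F_{\mathcal C}(q)$.

For $v$ on level $j$, (4) gives $\mathbb E_qX_v^2\le2\rho_{j-1}+C\log n/n_0$. For either type of virtual history and $|\lambda|\le1$,
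$$\log\mathbb Ee^{\lambda(Y_v-\mathbb EY_v)}\le m_j\,\mathbb E_q(e^{\lambda X_v}-1-\lambda X_v)\le m_j\lambda^2\,\mathbb E_qX_v^2.$$
Since $M\le n^C$ and $m_j\ge n_0$, the usual maximal inequality gives
$$\mathbb E\max_{v:j(v)=j}\Big|\frac{Y_v}{m_j}-\mathbb E_qX_v\Big|\le C\sqrt{\frac{\rho_{j-1}\log n}{m_j}}+\frac{C\log n}{n_0}.$$
Write $k=B^{j-1}\le K$. Because $d\ge2$,
$$\frac{\rho_{j-1}}{m_j}\le\frac{C\sqrt B(\log n)^{2J+4}}{n_0^2}\,k^{-1/d}\min\{k,n^2\}^{1/2}\le\frac{C\sqrt B(\log n)^{2J+4}}{n_0^2}\min\{K,n^2\}^{2\alpha}.$$
Summing over levels and enlarging the constant in $\varepsilon_n$ yields
$$|\mathbb E_q\hat F_{\mathcal C}-F_{\mathcal C}(q)|\le\varepsilon_n/4\qquad\text{for all }q,\mathcal C.\tag{5}$$

*Selection.* For large $n$, (5) gives $|\mathbb E_q\hat F_{\mathcal C}|\le2$ for every $q$. Let $q_S$ be the empirical distribution of $(z_t)_{t\in S}$. As $\hat F_{\mathcal C}$ is symmetric, inclusion–exclusion gives
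$$\hat F_{\mathcal C}(z_1,\dots,z_n)=\frac1{n!}\sum_{\emptyset\ne S\subseteq[n]}(-1)^{n-|S|}|S|^n\,\mathbb E_{q_S}\hat F_{\mathcal C}.$$
Thus $|\hat F_{\mathcal C}|\le2(2e)^n$. As $\mathcal C$ varies, the training loss matrices take at most $(C_0(N'n)^d)^K$ values. Symmetrization and the finite-class Rademacher bound give
$$\mathbb E\sup_{\mathcal C}\Big|\frac1{N'}\sum_i\hat F_{\mathcal C}(\mathbf z_i)-\mathbb E\hat F_{\mathcal C}\Big|\le C(2e)^n\sqrt{\frac{K\log(N'n)}{N'}}\le\frac{\varepsilon_n}4.$$
With (5), the expected uniform distance between the averaged objective and $\Phi_P$ is at most $\varepsilon_n/2$. A minimizer loses at most twice this distance. ∎

### 4.2 Lower Bound

We first construct users whose losses can be set separately on $M$ regions of the parameter space.

**Lemma 4.2 (Band-limited Users).** *For every $M\ge1$ there are functions $\chi_1,\dots,\chi_M:\mathbb R^d\to[0,1]$ with disjoint supports, each attaining $1$, a number $r\ge cM^{-1/(2d)}$, and users $(q_g)_{g\in\mathbb R^M}$ such that:*

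*(a) $\mu_{q_g}(\theta,o)=\frac12-r\kappa_g\,o\sum_ig_i\chi_i(\theta)$ for every expert, where $|\kappa_g-1|\le|g|^2$.*

*(b) Two laws of $g$ whose characteristic functions agree on $\{|\xi|\le3n\}$ induce the same law of an $n$-round history.*

*Proof.* Cut $[0,1]^d$ into cubes of side $h=1/\lceil M^{1/d}\rceil$. Let the $\chi_i$ be rescaled copies of a fixed smooth bump, supported inside $M$ of these cubes. Put $\varphi=\sum_ig_i\chi_i$, and let $S_-$ be the set of unit vectors $\omega=(\omega_0,\omega')$ with $\omega_0<0$. Fourier inversion in polar coordinates gives
$$\varphi(\theta)=\int_{S_-}\varphi_\omega(\langle\omega,\theta\rangle)\,d\omega,\qquad\varphi_\omega(t)=(2\pi)^{-d}\int_{\mathbb R}\hat\varphi(\sigma\omega)|\sigma|^{d-1}e^{i\sigma t}d\sigma.$$
By Plancherel's theorem,
$$\int_{S_-}\!\int(1+t^2)\varphi_\omega'(t)^2\,dt\,d\omega\le C\int(1+|\xi|)^{d+1}\big(|\hat\varphi|^2+|\nabla\hat\varphi|^2\big)d\xi\le\frac{C|g|^2}h.\tag{6}$$
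For the last step, let $\psi$ be $\varphi$ or $\varphi$ times a coordinate. Cauchy–Schwarz and disjointness of the supports give
$$\int(1+|\xi|)^{d+1}|\hat\psi|^2\le C\|\psi\|_{L^2}\|\psi\|_{H^{d+1}}\le C|g|^2h^{d/2}h^{d/2-d-1}.$$
Each $\varphi_\omega$ is real, vanishes at infinity, and has an integrable derivative. Hence
$$\varphi(\theta)=\frac12\int_{S_-}\!\int\varphi_\omega'(t)\operatorname{sign}(\langle\omega,\theta\rangle-t)\,dt\,d\omega.$$

Identify $(\omega,t)$ with the context $x=(t,\omega')/\omega_0$. The sign above then equals $f_{(\theta,1)}(x)$ almost everywhere. Let $\Omega$ be the law of $x$ when $\omega$ is uniform and $t$ is an independent standard Cauchy variable. Put $U_g(x)=\frac r2\pi|S_-|(1+t^2)\varphi_\omega'(t)$, which is linear in $g$. With $r=c\sqrt h$, the last display and (6) give
$$\mathbb E_\Omega[U_gf_{(\theta,o)}]=r\,o\,\varphi(\theta),\qquad\nu_g:=\|U_g\|_{L^2(\Omega)}\le|g|.$$

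Let $q_g$ have density
$$\Big(\cos\nu_g+y\,\frac{\sin\nu_g}{\nu_g}\,U_g(x)\Big)^2$$
with respect to $\Omega$ times a uniform sign. This density integrates to $\cos^2\nu_g+\sin^2\nu_g=1$. Only its cross term contributes to $\mathbb E[yf_{\mathbf c}(x)]=1-2\mu_{q_g}(\mathbf c)$. This proves (a) with $\kappa_g=\sin(2\nu_g)/(2\nu_g)$.

For (b), the map $g\mapsto U_g$ is injective, so $\nu_g=|Sg|$ for an invertible symmetric matrix $S$ with $\|S\|\le1$. The distributional Fourier transforms of $\cos|v|$ and $\sin|v|/|v|$ are supported in the unit ball; this is finite propagation speed for the wave equation. So, for fixed $(x,y)$, the expression being squared is a bounded function of $g$ with spectrum in the unit ball.

The likelihood of a fixed history is a product of $2n$ such functions. It is bounded, with spectrum in the ball of radius $2n$. It is therefore unchanged by convolution with an even Schwartz function whose transform equals $1$ near that ball and vanishes outside radius $3n$. The same convolution annihilates the difference of the two laws of $g$. Fubini's theorem gives (b). ∎

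We also need a standard moment-matching pair.

**Lemma 4.3 (Chebyshev Pair).** *For each integer $D\ge1$ there are probability measures $\zeta_0$ on $[-1,0]$ and $\zeta_1$ on $[-1,0]\cup\{D^{-2}\}$ that have equal moments up to order $D$ and satisfy $\zeta_1(\{D^{-2}\})\ge2/5$.*

*Proof.* Interpolate at the $D+1$ extrema $t_j$ of $\mathsf T_D(1+2t)$ on $[-1,0]$. Every polynomial $p$ of degree at most $D$ satisfies $p(D^{-2})=\sum_jw_jp(t_j)$. The weights sum to $1$ and alternate in sign, so $\sum_j|w_j|=\mathsf T_D(1+2D^{-2})\le\cosh2<4$. Move the negative terms to the left and divide by the total positive weight, which is below $5/2$. ∎

**Theorem 4.4 (Lower Bound).** *Let $d\ge2$, $n\ge C$, and $2\le K\le n^{4/3}$. For every $N'$ and every possibly randomized selection rule, some population $P$ satisfies*
$$\mathbb E\,\mathcal E_P(\hat{\mathcal C})\ge\frac{c\,K^\alpha}{n\log^4n}.$$

*Proof.* Put $k=K-1$, $D=\lceil\log n\rceil$, $W=nD^2/K^{1/4}$, $\ell=1/W$, and $\epsilon=\ell/D^2$. All $o(\cdot)$ terms are uniform in $K$ and $\mathcal C$ as $n\to\infty$.

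*One coordinate.* For $a\in\{0,1\}$, let $\beta_a$ be the law of $\ell(1+Z)$ with $Z\sim\zeta_a$. Both laws live on $[0,\ell]$, except that $\beta_1$ has an atom of mass $w\ge2/5$ at $\ell+\epsilon$.

Fix a real even Schwartz function $\phi$ whose transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\phi_W(t)=W\phi(Wt)$ and $\psi=(\beta_1-\beta_0)*\phi_W$. Bernstein's inequality gives $\|\phi_W^{(j)}\|_1\le(2W)^j\|\phi\|_1$. Taylor expansion about $\ell$ and the matching moments then give
$$\|\psi\|_1\le2\|\phi\|_1\frac{2^{D+1}}{(D+1)!}\le n^{-5}.$$
Since $\int\psi=0$, the measures $\beta_0+\psi^+$ and $\beta_1+\psi^-$ have equal mass. Normalize them to probability measures $\pi_0$ and $\pi_1$. Their characteristic functions agree on $[-W,W]$, and each $\pi_a$ is within $n^{-5}$ of $\beta_a$ in total variation.

*Many coordinates.* Let $D'=\lfloor9\sqrt K/D^4\rfloor$. We choose laws $\lambda_0,\lambda_1$ on $[0,1]$ with equal moments up to order $D'$, and an integer $k_0\le k/4$.

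- If $D'=0$, take $\lambda_0=\delta_0$, $\lambda_1=\delta_{1/k}$, and $k_0=0$.
- If $D'\ge1$, apply Lemma 4.3 with $D'$. Let $\lambda_a$ be the law of $1/k+((D')^{-2}-Z)/4$ with $Z\sim\zeta_a$, and take $k_0=\lfloor k/4\rfloor$.

Let $\Lambda_a$ be the law on $\mathbb R^k$ obtained by drawing $p\sim\lambda_a$ and then drawing independent coordinates from $(1-p)\pi_0+p\pi_1$. If $|\xi|\le3n$, at most $D'$ coordinates of $\xi$ exceed $W$ in modulus. Given $p$, the characteristic function at $\xi$ is then a polynomial in $p$ of degree at most $D'$. Hence the characteristic functions of $\Lambda_0$ and $\Lambda_1$ agree on $\{|\xi|\le3n\}$.

Define $v_a(j)=\mathbb E_{p\sim\lambda_a}(1-wp)^j$. We claim that
$$v_1(\lfloor k/2\rfloor)+v_0(k)\ge v_1(k-k_0)+v_0(k_0)+\tfrac1{60}.\tag{7}$$
The atom of $\lambda_1$ at $1/k$ gives
$$v_1(\lfloor k/2\rfloor)-v_1(k-k_0)\ge\tfrac25\cdot\tfrac12(1-e^{-1/10})>0.019.$$
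If $D'=0$, then $v_0$ is constant. If $D'\ge1$, then $k_0\ge K/5$, and $p\ge D^8/(324K)$ under $\lambda_0$, so $v_0(k_0)=o(1)$. This proves (7).

*Two populations.* Apply Lemma 4.2 with $M=2k+1$. Call one index $0$, and split the others into sets $\mathcal A$ and $\mathcal B$ of size $k$. A user of $P_{\mathcal A}$ is $q_g$, where $g_0=\ell$ and each of the following cases has probability $1/3$:

1. All other coordinates are zero.
2. $g_{\mathcal A}\sim\Lambda_1$ and $g_{\mathcal B}=0$.
3. $g_{\mathcal A}=0$ and $g_{\mathcal B}\sim\Lambda_0$.

Define $P_{\mathcal B}$ by exchanging $\Lambda_0$ and $\Lambda_1$. By Lemma 4.2(b), the training data have the same law under both populations.

*No list suits both.* We have $r\epsilon\ge cK^\alpha/(n\log^4n)$. Replacing each $\pi_a$ by $\beta_a$ changes $\Phi$ by at most $kn^{-5}=o(r\epsilon)$. After this replacement, $g\in[0,\ell+\epsilon]^M$ and $|g|^2\le8K\ell^2\le8D^{-4}$, where we used $K\le n^{4/3}$. Replacing $\kappa_g$ by $1$ thus costs $O(r\ell D^{-4})=o(r\epsilon)$. Therefore
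$$\Phi(\mathcal C)=\tfrac12-r\,\Gamma(\mathcal C)+o(r\epsilon),\qquad\Gamma(\mathcal C)=\mathbb E\max_{(\theta,o)\in\mathcal C}o\sum_ig_i\chi_i(\theta),$$
with the expectation taken after the replacement.

Let $I$ be the set of indices whose bump is positive at some expert of $\mathcal C$. Then $|I|\le K$. Since $g\ge0$, we have $\Gamma(\mathcal C)\le\mathbb E\max_{i\in I}g_i$, with the empty maximum equal to $0$. Positively oriented experts at the peaks of the bumps attain equality.

If $0\notin I$, this bound is at most $\frac23(\ell+\epsilon)\le\ell-\epsilon$, whereas the value $\ell$ is attainable. Otherwise, let $I$ contain $a$ indices of $\mathcal A$ and $b$ of $\mathcal B$, so that $a+b\le k$. By symmetry assume $a\le k/2$. Under $P_{\mathcal A}$,
$$\mathbb E\max_{i\in I}g_i=\ell+\tfrac\epsilon3\big(2-v_1(a)-v_0(b)\big).$$
By (7), the allocation $(k-k_0,k_0)$ exceeds this by at least $\epsilon/180$.

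So every list has excess loss at least $r\epsilon/200$ under one of the two populations. The output of the rule has the same law under both. Its expected excess loss is therefore at least $r\epsilon/400$ under one of them. ∎

### 4.3 Comparison

We now compare Algorithm 1 with exact minimization of (2). The K-Means loop of Zhou et al. (2024a) is a heuristic built on this distance, and we do not analyze that loop.

**Lemma 4.5 (Excess Loss of the Loss-guided Objective).** *Let $K=2$ and $n\ge1$. There is a population for which, with probability tending to $1$ as $N'\to\infty$, every minimizer of (2) has excess loss at least $1/(9\sqrt n)$.*

*Proof.* Take two contexts $x^{(1)},x^{(2)}$ with different travel times. Experts realize all four labelings of them. Put $\epsilon=1/(3\sqrt n)$ and take three equally likely users. User $q_0$ always sees $x^{(1)}$ and chooses by a fair coin. User $q_\pm$ produces $(x^{(2)},\pm1)$ with probability $1-\epsilon$, and $(x^{(1)},1)$ otherwise.

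The labelings $(+,+),(+,-)$ achieve $\Phi=1/6$. A pair that disagrees at $x^{(1)}$ omits one of them, so its excess loss is at least $\epsilon/3$.

A pair that agrees at $x^{(1)}$ has expected objective at least $1/6$. The pair $(+,+),(-,-)$ has expected objective at most $\frac16-\frac16\mathbb E|\bar y|+\frac\epsilon3$, where $\bar y$ is the mean of $n$ fair signs. Khintchine's inequality gives $\mathbb E|\bar y|\ge1/\sqrt{2n}$, so this is strictly below $1/6$. There are finitely many pairs of labelings, and the law of large numbers finishes the proof. ∎

**Corollary 4.6 (Advantage of Extrapolation).**

*1) For fixed $d\ge2$, $2\le K\le (T')^{4/3}$, and $N'\ge K^2e^{4T'}$,*
$$\inf_{\hat{\mathcal C}}\sup_P\mathbb E\,\mathcal E_P(\hat{\mathcal C})=K^{\frac14-\frac1{2d}}\,(T')^{-1+o(1)}.$$

*2) Let $d=2$, fix $K\ge2$, and let $N'\to\infty$. The shortest history that keeps the worst-case excess loss below the per-round Hedge term in (1) has length $T'=T^{1/2+o(1)}$. For $K=2$, exact minimization of (2) needs $T'=\Omega(T)$.*

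*Proof.* Part 1 combines Theorems 4.1 and 4.4. For part 2, compare these theorems and Lemma 4.5 with $2\sqrt{\log K/T}$. The lower bound also excludes bounded $T'$ for large $T$, since a longer history can always be truncated. ∎

## 5 Conclusion

For $2\le K\le (T')^{4/3}$ and exponentially many training users, we determined the price of short histories in EWC up to subpolynomial factors. With two travel metrics the price is about $1/T'$, and the upper bound persists however many experts are used. Histories of about $\sqrt T$ rounds then suffice to prepare for $T$ online rounds. With three or more metrics, the price grows as $K^{1/4-1/(2d)}$.

These results describe what short histories can reveal, and we report no experiments. The hard users in Theorem 4.4 are noisy and have their own context distributions, so narrower behavioral models may allow faster rates. We leave open the rate for moderate $N'$, a matching lower bound for $K>(T')^{4/3}$, and efficient computation.
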